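# The Capacity of Large Integer-Interference Networks through Additive Combinatorics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity per user, at finite power and as the number of users $K$ tends to infinity, of constant single-antenna Gaussian interference channels whose cross gains are integers and satisfy a mixing condition. The condition holds for the symmetric channel, and almost surely for i.i.d. cross gains whose support generates the integers. The direct gains are arbitrary bounded real numbers, the noise has unit variance, and all users have the same power $P\ge4$. A user with direct gain $g$ can transmit
$$\min\Big\{\tfrac14\log P,\ \tfrac12\log\min_{p,q\in\mathbb Z,\,q\ne0}\big(q^2+P(qg-p)^2\big)\Big\}$$
bits, simultaneously with all other users, and no code exceeds these rates by more than $o(K)$ in total. The analogous formula holds for complex channels with Gaussian-integer cross gains and $P\ge256$. The converse rests on entropy sumset inequalities, which show that arbitrary codebooks in such a network behave like subsets of a lattice.

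## I. Introduction

The degrees of freedom (DoF) of a constant interference channel (IC) depend on the arithmetic of its gains. A fully connected $K$-user IC with rational cross gains has $K/2$ DoF if its direct gains are irrational, and fewer, for $K\ge3$, if they are rational [1]–[3]. Stotz and Bölcskei [3] expressed the DoF of these channels through Shannon entropies. They traced the difficulty of the rational case to an open problem in additive combinatorics, namely comparing $H(U+V)$ with $H(U+\lambda V)$ for independent $U,V$.

The quantity behind the DoF is capacity at finite power, and less is known about it. Ordentlich and Erez [4] derived achievable rates for ICs with integer cross gains, which they called integer-interference channels. Their rates saturate at $\log q$ for a direct gain $p/q$, but this is a statement about one coding scheme. For the symmetric IC, capacity is known under very strong interference [5], and to within a bounded gap outside an exceptional set of gains [6]. Further exact cases and outer bounds are discussed in [7]. No algorithm can cover all finite networks, since the sum-capacity of an IC with rational gains can be a noncomputable number [8]. Exact limits for large networks are known under phase fading [9], where arithmetic plays no role.

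*Contributions.* Our first main result is an exact formula for the capacity per user of large, well-mixed integer-interference channels. It holds for all bounded direct gains once the common power is at least $4$ (real channels) or $256$ (complex channels). It shows that lattice alignment is asymptotically optimal in these networks, and that the dependence on rational approximations of the direct gain is a property of capacity itself.

Our second main result is the sharp entropy inequality behind the converse. We start from the observation that the obstacle identified in [3] disappears next to a long sum of independent codewords: adding an integer combination of codewords to such a sum barely changes its entropy. We use this to define an entropy modulo an arbitrary codebook, and we bound that entropy exactly by cutting a codeword into pieces along a Brownian bridge. Sumset inequalities were used earlier for converses at the DoF level in [1]–[3], [10].

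*Notation.* The pair $(\mathbb F,\mathcal O)$ is $(\mathbb R,\mathbb Z)$ or $(\mathbb C,\mathbb Z[\mathrm i])$, and $\kappa=\dim_{\mathbb R}\mathbb F$. For block-length $n$ we put $D=\kappa n$. Logarithms have base $2$. All rates, differential entropies $h(\cdot)$, and mutual informations $I(\cdot\,;\cdot)$ are **divided by $D$**. The symbols $Z,Z',Z_1,\dots$ denote vectors in $\mathbb F^n$ with i.i.d. $\mathcal N(0,1)$ real coordinates, independent of everything else. If $\mathbf Z$ is a column of such vectors and $\mathbf M$ is a matrix over $\mathbb F$, we say that $\mathbf M\mathbf Z$ has covariance $\mathbf M\mathbf M^*$. The covariance determines its law.

*Outline of the paper.* Section II gives the model and Section III the main results. Section IV collects entropy inequalities, and Section V describes the ideas informally. Section VI proves achievability. Sections VII and VIII prove the entropy inequality, and Section IX deduces the converse. Section X discusses the hypotheses.

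## II. System model

We consider the IC
$$Y_i=g_iX_i+N_i+Z_i,\qquad N_i=\sum_{j\ne i}h_{ij}X_j,\qquad i=1,\dots,K,$$
with direct gains $g_i\in\mathbb F$ and cross gains $h_{ij}\in\mathcal O$. The matrix $\mathbf H$ of all gains is constant and known everywhere. Messages are independent and uniform, and every codeword $x\in\mathbb F^n$ satisfies $\|x\|^2\le DP$. We write $\mathcal R(\mathbf H,P)$ for the capacity region under vanishing average error probability, in bits per real dimension.

Cross gains on a grid $c\,\mathcal O$ reduce to this model on replacing $g_i$ by $g_i/c$ and $P$ by $|c|^2P$.

## III. An exact capacity formula

For $g\in\mathbb F$ and $p,q\in\mathcal O$, define
$$Q_g(q,p)=|q|^2+P|qg-p|^2,\qquad \mu(g,P)=\min_{q\ne0,\ p}Q_g(q,p),$$
$$C(g,P)=\min\Big\{\tfrac14\log P,\ \tfrac12\log\mu(g,P)\Big\}.$$
Let $P_0=4$ for $\mathbb F=\mathbb R$ and $P_0=256$ for $\mathbb F=\mathbb C$.

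**Definition 1.** A sequence $(\mathbf H_K)$ of $K$-user channel matrices is *well mixed* if there are a finite set $\mathcal A$ generating the additive group $\mathcal O$ and a number $\eta>0$ with the following property. For every $\delta>0$ and all sufficiently large $K$, whenever $\mathcal I,\mathcal J\subseteq\{1,\dots,K\}$ have at least $\delta K$ elements each, every $a\in\mathcal A$ occurs at least $\eta|\mathcal I||\mathcal J|$ times among the cross gains $h_{ij}$ with $i\in\mathcal I$, $j\in\mathcal J$.

**Theorem 1.** *Let $P\ge P_0$.*

*Achievability: For every $K$ and every $\mathbf H$ with cross gains in $\mathcal O$,*
$$\big(C(g_1,P),\dots,C(g_K,P)\big)\in\mathcal R(\mathbf H,P).$$

*Converse: If $(\mathbf H_K)$ is well mixed and its direct gains are uniformly bounded, then*
$$\lim_{K\to\infty}\ \max_{(R_i)\in\mathcal R(\mathbf H_K,P)}\ \frac1K\sum_{i=1}^K\big(R_i-C(g_i,P)\big)^+=0.$$
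*In particular, the sum-capacity is $\sum_iC(g_i,P)+o(K)$.*

*Proof:* See Sections VI and IX. ∎

We first examine the mixing condition. The real symmetric channel, with all $h_{ij}=1$, satisfies it with $\mathcal A=\{1\}$.

Now let the $h_{ij}$ be i.i.d. with a law on $\mathcal O$ whose support generates $\mathcal O$ additively. A finite subset $\mathcal A$ of the support already generates $\mathcal O$. Take $\eta=\frac12\min_{a\in\mathcal A}\mathbb P[h_{12}=a]$. By Hoeffding's inequality, a given pair $\mathcal I,\mathcal J$ fails with probability $e^{-\Omega(K^2)}$. There are at most $4^K$ pairs, so the Borel–Cantelli lemma shows that the sequence is almost surely well mixed. Examples are Gaussian gains rounded to a grid and, in the real case, random interference graphs with a fixed positive edge probability.

We next examine the formula. If $(q,p)$ and $(q',p')$ are not proportional, Hadamard's inequality gives
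$$Q_g(q,p)\,Q_g(q',p')\ge P|qp'-q'p|^2\ge P.$$
A coprime pair with $Q_g(q,p)\le\sqrt P$ therefore attains $\mu$. The formula has the following features.

- If $g=p/q$ in lowest terms and $P\ge|q|^4$, then $C(g,P)=\log|q|$. The saturation seen in [4] thus applies to all codes in the networks of Theorem 1. If $g$ is not such a fraction, then $C(g,P)\to\infty$ as $P\to\infty$.
- The interference-free value $\frac12\log(1+|g|^2P)$ is attained exactly when $P\ge(1+|g|^2P)^2$. This is the sufficient condition of [5].
- For real $g$, we have $Q_g(q,p)\le\sqrt P$ exactly when $g+\mathrm i/\sqrt P$ lies in the Ford disc of the reduced fraction $p/q$. Between the Ford discs, $C(g,P)=\frac14\log P$.

The second main result does not refer to a network. Call a random vector $X$ in $\mathbb F^n$ *admissible* if it takes finitely many values and $\mathbb E\|X\|^2\le DP$. Given a finite set $\mathcal B=-\mathcal B$ generating the additive group $\mathcal O$, put
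$$S_m=\sum_{a\in\mathcal B}a\,(X_{a,1}+\dots+X_{a,m}),\tag{1}$$
where the $X_{a,t}$ are copies of $X$, independent of each other and of everything else.

**Theorem 2.** *For $P\ge P_0$ and every $g\in\mathbb F$,*
$$\lim_{m\to\infty}\ \sup_{n,\ X\ \mathrm{admissible}}\ I(X;\,gX+S_m+Z)=C(g,P).$$

*Proof:* See Section VIII. ∎

The supremum over the dimension is taken before the limit in $m$. Limit theorems for sums in a fixed dimension therefore do not apply.

## IV. Preparatory material

All random vectors below have finite second moments.

### A. Entropy increments

If $N$ contains an independent nondegenerate Gaussian summand, define
$$d(A\,|\,N)=h(A+N)-h(N)=I(A;A+N),$$
where $A$ and $N$ are taken to be independent. Thus $d$ depends only on the two laws. For independent summands,
$$d(A\,|\,N+B)\le d(A\,|\,N),\tag{2}$$
$$d(A+B\,|\,N)\le d(A\,|\,N)+d(B\,|\,N),\tag{3}$$
$$d(A\,|\,N+Z)\le d(A\,|\,B+Z)+d(B\,|\,N+Z).\tag{4}$$
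Inequality (2) is data processing, and goes back to [11] in the discrete case. Inequality (3) follows from (2) and the identity $d(A+B|N)=d(A|N+B)+d(B|N)$. Inequality (4) follows in the same way, since $d(A|N+Z)\le d(A+B|N+Z)$.

Let $T_r$ be a sum of $r$ independent copies of an admissible $X$. By (2), the increments $d(aX|aT_l+\sigma Z)$, $l=0,\dots,r$, are nonincreasing. Their sum is $d(aT_{r+1}|\sigma Z)$. The Gaussian maximum entropy bound hence gives
$$d(aX\,|\,aT_r+\sigma Z)\le\frac{\log\big(1+(r+1)|a|^2P/\sigma^2\big)}{2(r+1)}.\tag{5}$$

### B. Reversing a sign

The next lemma says that noise which absorbs $aX$ also absorbs $-aX$, even in the presence of a signal that depends on $X$. Its first step is a form of Ruzsa's triangle inequality [12], [13].

**Lemma 1.** *Let $a\in\mathbb F$ and $\sigma>0$. There is a sequence $\varepsilon_r\to0$, depending only on $a,\sigma,P$, with the following property. Let $X$ be admissible, and let the triple $(X,V,W)$ be independent of $N$. Then, for all $r\ge1$,*
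$$h(V-aX+N+\sigma Z\,|\,W)-h(V+N+\sigma Z\,|\,W)\le r\,d(aX\,|\,N+\sigma Z)+\varepsilon_r.$$

*Proof:* Put $U=V+N+\sigma Z$, and let $T=aT_r+r^{-1/2}Z'$ be independent of everything else. Then
$$h(U+T|W)\ge h(U+T\,|\,aX+T,W)=h(U-aX\,|\,aX+T,W)\ge h(U-aX|W)-d(aX|T).$$
The last step uses $I(U-aX;aX+T|W)\le I(U,W,X;aX+T)=d(aX|T)$.

Since $T$ is independent of $(V,W,N,Z)$, we also have
$$h(U+T|W)-h(U|W)=I(T;U+T|W)\le I(T;U+T|V,W)=d(T|N+\sigma Z).$$
By (2) and (3), this is at most $r\,d(aX|N+\sigma Z)+\frac12\log(1+\frac1{r\sigma^2})$. By (5),
$$d(aX|T)\le\frac{\log(1+r(r+1)|a|^2P)}{2(r+1)}.$$
Adding these bounds proves the lemma. ∎

### C. Continuity

We need a simple version of the continuity of entropy after Gaussian smoothing (cf. [14]).

**Lemma 2.** *If $A,B$ are jointly distributed with $\mathbb E\|A-B\|^2\le D\rho^2$, then $h(A+Z)\le h(B+Z)+2\log(1+\rho)$.*

*Proof:* Assume $\rho>0$. Put $t=1/(1+\rho)$ and write $Z=\sqrt t\,Z_1+\sqrt{1-t}\,Z_2$. Then $A+Z$ is the sum of the outputs of two independent Gaussian channels with inputs $B$ and $A-B$. Hence
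$$d(A|Z)\le d(B|\sqrt t\,Z_1)+d(A-B|\sqrt{1-t}\,Z_2)\le d(B|Z)+\tfrac12\log(1+\rho)+\tfrac12\log(1+\rho+\rho^2).\qquad∎$$

The triangle inequality gives $\sqrt{Q_{g'}}\le\sqrt{Q_g}+\sqrt P\,|q||g-g'|$, and $|q|\le\sqrt{Q_g}$. Therefore
$$|C(g,P)-C(g',P)|\le\log\big(1+\sqrt P\,|g-g'|\big).\tag{6}$$

## V. The cornerstones of the proof

This section is motivation only.

Suppose that all codewords lie in a lattice $\Lambda$ with volume $(2\pi e\,v)^{D/2}$. The interference from many users then hides everything except $gX+Z$ modulo $\Lambda$. A volume count suggests $R\le\frac12\log(P/v)$ at the transmitter and $R\le\frac12\log v$ at the receiver, and thus $R\le\frac14\log P$. Multiplication by $q$ does not decrease entropy modulo $\Lambda$, and it turns $gX+Z$ into $(qg-p)X+qZ$. This suggests $R\le\frac12\log Q_g(q,p)$.

A proof has to overcome three difficulties.

1. Different receivers see different combinations of codewords. Section IX uses mixing to replace all of them by the single sum $S_m$.
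2. The group generated by a codebook need not be a lattice. Section VII replaces reduction modulo $\Lambda$ by addition of $S_m$.
3. A lattice can have far more points in a ball than the volume count predicts. Section VIII shows that any such gain at the transmitter is lost at the receiver.

## VI. Achievability

The scheme is lattice alignment with joint decoding, as in [4]. We use Loeliger's ensemble [15] and classify error events by rank, as in simultaneous decoding for compute-and-forward [16].

**Proposition 1.** *The achievability statement of Theorem 1 holds for every $P>1$. The codebooks can be chosen in cosets of one lattice $\Lambda$ with $\mathcal O\Lambda=\Lambda$, and receiver $i$ needs only $g_iX_i+Z_i$ modulo $\Lambda$.*

*Proof:* Fix $\varepsilon\in(0,1)$. We achieve all rates below $C(g_i,P)-2\varepsilon$ with power $(1+\varepsilon)P$. This suffices, since $C$ is continuous in $P$. Put
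$$b(t)=(2\pi e(1+\varepsilon)t)^{D/2},\qquad\Delta_i=\tfrac14\log P-C(g_i,P)\ge0.$$
A ball of squared radius $(1+\varepsilon)Dt$ in $\mathbb F^n$ has volume at most $b(t)$.

*Typical sets.* Let $\mathcal T_i$ be the convex body of pairs $(x,y)\in(\mathbb F^n)^2$ such that
$$\big\|\alpha x/\sqrt P+\alpha'(y-g_ix)\big\|^2\le(1+\varepsilon)D(|\alpha|^2+|\alpha'|^2)\quad\text{for all }\alpha,\alpha'\in\mathbb F.\tag{7}$$
Its volume is at most $b(P)b(1)=b(\sqrt P)^2$. Let $X=\sqrt P\,Z'$ and $W_i=(X,g_iX+Z)$. By the law of large numbers, $\mathbb P[W_i\in\mathcal T_i]\to1$ as $n\to\infty$.

*The lattice.* Let $\ell\equiv3\pmod4$ be prime, so that $\mathcal O/\ell\mathcal O$ is a field with $\ell^\kappa$ elements. For $s$ uniform in $(\mathcal O/\ell\mathcal O)^n$, put
$$\Lambda=\gamma\,\{x\in\mathcal O^n:\ s^{\mathsf T}x\equiv0\bmod\ell\},\qquad\gamma^D\ell^\kappa=b(\sqrt P).$$
Its covolume is at most $b(\sqrt P)$.

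Fix $n\ge3$ and let $\ell\to\infty$. If $\gamma x$ and $\gamma x'$ lie in a fixed bounded set, then $x,x'$ have entries $O(\ell^{1/n})$ and $2\times2$ minors $O(\ell^{2/n})=o(\ell)$. So nonzero vectors stay nonzero modulo $\ell$, and linearly independent pairs stay independent. They belong to $\Lambda$ and to $\Lambda^2$ with probability $\ell^{-\kappa}$ and $\ell^{-2\kappa}$, respectively.

Consequently, the expected number of nonzero lattice points in a convex body tends to its volume divided by $b(\sqrt P)$. For linearly independent pairs, the divisor is $b(\sqrt P)^2$. Both limits are uniform over bounded translations of the body. We take $\ell$ large for each $n$.

*List sizes.* For $w\in\mathcal T_i$, let $L_i(w)=|(w+\Lambda^2)\cap\mathcal T_i|$. Differences in $\Lambda^2$ with linearly independent components contribute at most $2$ in expectation.

Any other nonzero difference is $(qu,pu)$ with coprime $p,q\in\mathcal O$, and $u\in\Lambda\setminus\{0\}$ by Bézout's identity. Write $Q=Q_{g_i}(q,p)$ and apply (7) with
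$$(\alpha,\alpha')=\frac PQ\,\Big(\bar q/\sqrt P,\ \overline{p-g_iq}\Big).$$
This shows that $u$ lies in a ball of squared radius $(1+\varepsilon)DP/Q$ that contains the origin and is determined by $w,q,p$.

If $Q>8\sqrt P$, it follows that $\|u\|^2\le(1+\varepsilon)D\sqrt P/2$. The probability that $\Lambda$ contains such a nonzero vector is at most $2^{1-D/2}$. Each of the finitely many pairs with $Q\le8\sqrt P$ contributes at most $2(\sqrt P/Q)^{D/2}\le2\cdot2^{D\Delta_i}$ in expectation. For $q=0$ this uses $Q\ge P$.

By Markov's inequality, for all large $n$ there is a lattice with
$$\mathbb E\big[L_i(W_i)\mathbf 1\{W_i\in\mathcal T_i\}\big]\le c\,2^{D\Delta_i},\qquad i=1,\dots,K,\tag{8}$$
where $c$ does not depend on $n$. Fix such a lattice.

*The codes.* For user $i$, draw a coset with the law of $X+\Lambda$. Draw $\lfloor2^{DR_i}\rfloor$ codewords independently from the conditional law of $X$ given that coset. The cosets are part of the code and $h_{ij}\in\mathcal O$, so receiver $i$ can compute $y=g_iX_i+Z_i$ modulo $\Lambda$. It looks for a unique message whose codeword $x'$ satisfies $\|x'\|^2\ge(1-\varepsilon)DP$ and $(x',y')\in\mathcal T_i$ for some $y'\equiv y\pmod\Lambda$. The transmitted codeword qualifies with probability tending to one.

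Let $\varphi$ be the density of $X$, and let $\varphi_\Lambda(x)=\sum_{\lambda\in\Lambda}\varphi(x+\lambda)$ be the density of $X$ modulo $\Lambda$. With probability at least $1-1/n$ we have $\varphi_\Lambda(X)\ge1/(n\,b(\sqrt P))$. In that case any point $x'$ of the coset with $\|x'\|^2\ge(1-\varepsilon)DP$ has conditional probability
$$\varphi(x')/\varphi_\Lambda(X)\le n\,e^{\varepsilon D}P^{-D/4}.$$
By (8), the error probability is at most
$$o(1)+c\,n\,e^{\varepsilon D}\,2^{D(R_i+\Delta_i-\frac14\log P)},$$
which tends to zero for $R_i<C(g_i,P)-2\varepsilon$.

We count $W_i\notin\mathcal T_i$ as an error. Codewords with $\|x\|^2>(1+\varepsilon)DP$ then form a vanishing fraction of a good codebook and can be deleted. This does not affect the other receivers. ∎

## VII. Entropy modulo a codebook

Fix a sequence of admissible vectors $X^{(\nu)}$, of arbitrary dimensions, and a free ultrafilter on the indices $\nu$.

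A *form* of length $k$ is a $k$-tuple of finite $\mathbb F$-linear combinations of independent copies $X_1,X_2,\dots$ of $X=X^{(\nu)}$ and of standard Gaussian vectors. Its coefficients do not depend on $\nu$. A form is *regular* if its Gaussian part has nonsingular covariance. We may then write it as $V=V_0+\sigma\mathbf Z$ with $0<\sigma\le1$, where $\mathbf Z$ is independent of $V_0$ and of the $X_t$.

The entropy of a regular form is bounded above and below uniformly in $\nu$. In this section and the next, $h$, $I$, and $d$ of forms denote limits along the ultrafilter. The inequalities of Section IV pass to these limits.

Let $\mathbf S_m$ consist of $k$ independent copies of the sum (1). For a regular form $V$ of length $k$, define
$$\Phi(V)=\lim_{m\to\infty}\big[h(V+\mathbf S_m)-k\,h(Z+S_m)\big].$$
The limit exists because the bracket equals
$$d(V_0\,|\,\sigma\mathbf Z+\mathbf S_m)-k\,d(\sqrt{1-\sigma^2}\,Z'\,|\,\sigma Z+S_m),$$
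and both terms are nonnegative and nonincreasing in $m$. The value $\Phi(V)$ depends only on the law of $V$, and $\Phi(\mathbf Z)=0$.

**Proposition 2.** *Let $V$ be a regular form of length $k$.*

*(a) If the components of $L$ are $\mathcal O$-linear combinations of the $X_t$, including those that occur in $V$, then $\Phi(V+L)=\Phi(V)$.*

*(b) If the form $W$ is independent of $V$, then $0\le\Phi(V+W)-\Phi(V)\le d(W|V)$.*

*(c) If $k=1$ and $q\in\mathcal O\setminus\{0\}$, then $\Phi(V)\le\Phi(qV)$.*

*(d) Suppose that $V_l=V_l'+V_l''$ for each $l$, with $V_l'$ regular and independent of $(V_1,\dots,V_{l-1},V_l'')$. Then $\Phi(V)\ge\sum_l\Phi(V_l')$.*

*Proof:* (a) First let $L$ equal $-aX_t$ in component $l$ and zero elsewhere, with $a\in\mathcal B$. Apply Lemma 1 to component $l$ of $V+\mathbf S_m$. Take $N$ to be component $l$ of $\mathbf S_m$, and $W$ to be the other components of $V+\mathbf S_m$. This gives
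$$h(V+L+\mathbf S_m)-h(V+\mathbf S_m)\le r\,d(aX|S_m+\sigma Z)+\varepsilon_r.$$
By (2) and (5), the first term on the right tends to zero as $m\to\infty$. Letting $r\to\infty$ afterwards gives $\Phi(V+L)\le\Phi(V)$.

Every element of $\mathcal O$ is a finite sum of elements of $\mathcal B=-\mathcal B$, so iteration gives this inequality for all $L$. Applying it to $V+L$ and $-L$ gives equality.

(b) The difference equals $\lim_md(W|V+\mathbf S_m)$. Apply (2).

(c) Let $G=\tau Z'$. Since $|q|\ge1$, the vector $qG$ has the law of $G$ plus an independent Gaussian vector. With $S'_{m'}$ an independent copy of $S_{m'}$, we obtain
$$d(G|V+S_m)=d(qG|qV+qS_m)\ge d(G|qV+qS_m)\ge d(G|qV+qS_m+S'_{m'}).$$
As $m'\to\infty$, the right side tends to $\Phi(G+qV+qS_m)-\Phi(qV+qS_m)$. By (a), this equals $\Phi(G+qV)-\Phi(qV)$. Now let $m\to\infty$ and use (b) twice:
$$\Phi(qV)-\Phi(V)\ge\Phi(G+qV)-\Phi(G+V)\ge\Phi(G)-\Phi(G+V)\ge-d(V|G).$$
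The last term tends to zero as $\tau\to\infty$.

(d) Expand $h(V+\mathbf S_m)$ by the chain rule. In term $l$, condition further on $V_1,\dots,V_{l-1},V_l''$. What remains is $h(V_l'+S_m)$. ∎

## VIII. Proof of Theorem 2

The supremum in Theorem 2 is nonincreasing in $m$. It is at least $C(g,P)$: if $X$ is uniform on a codebook from Proposition 1, then $S_m$ is constant modulo $\Lambda$, and Fano's inequality applies.

For the upper bound, let $R$ be smaller than the limit. Choose admissible $X^{(\nu)}$ for which the mutual information in Theorem 2, with $m=\nu$, is at least $R$. Define $\Phi$ from this sequence. By (2),
$$R\le\Phi(gX+Z).\tag{9}$$
We show that $R\le C(g,P)$.

### A. The Diophantine bound

Let $p,q\in\mathcal O$ with $q\ne0$, and put $\theta=qg-p$. Parts (c) and (a) of Proposition 2 give
$$R\le\Phi(qgX+qZ)=\Phi(\theta X+qZ).\tag{10}$$
The form $\theta X+qZ$ has the law of $Z+W$, where $W=\theta X+\sqrt{|q|^2-1}\,Z'$. By (b), $R\le d(W|Z)\le\frac12\log Q_g(q,p)$. Thus
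$$R\le\tfrac12\log\mu(g,P).\tag{11}$$

### B. The bridge inequality

Since $P\ge4$, there is $\beta\in(0,\frac12]$ with $P\beta(1-\beta)=1$. Note that $\beta\le2/P$.

**Proposition 3.** *Let $\Theta$ be a Hermitian $k\times k$ matrix over $\mathbb F$ with all eigenvalues in $(\beta,1)$. Let $\mathbf X=(X_1,\dots,X_k)^{\mathsf T}$, and let $G$ be an independent Gaussian form with covariance $P\Theta(\mathbf I-\Theta)$. Then*
$$\Phi(\Theta\mathbf X+G)+k\,d\big((1-\beta)X\,|\,Z\big)\le\tfrac k2\log P.$$

*Proof:* Put $\Theta_1=\beta\mathbf I$, $\Theta_2=\Theta-\beta\mathbf I$, and $\Theta_3=\mathbf I-\Theta$. These matrices commute, are positive definite, and sum to $\mathbf I$. Let $B_1,B_2,B_3$ be independent Gaussian forms with covariances $P\Theta_r$. Define
$$G_r=B_r-\Theta_r(B_1+B_2+B_3),\qquad A_r=\Theta_r\mathbf X+G_r.$$
Then $\sum_rG_r=0$ and $\sum_rA_r=\mathbf X$. For $k=1$, the $A_r$ are the increments of a Brownian bridge from $0$ to $X_1$. The form $G_r$ has covariance $P\Theta_r(\mathbf I-\Theta_r)$, so $G_1$ is standard. The cross-covariance of $G_2$ and $G_3$ is $-P\Theta_2\Theta_3$.

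The centred vectors $X_l-\mathbb EX_l$ are independent. Hence
$$\mathbb E\big\|\Theta_r^{-1/2}(A_r-\mathbb EA_r)\big\|^2\le DP\operatorname{tr}\Theta_r+DP\operatorname{tr}(\mathbf I-\Theta_r)=kDP,$$
and the maximum entropy bound gives $h(A_r)\le\frac12\log\det(2\pi eP\Theta_r)$. Diagonalizing $\Theta$ gives
$$h(G_2,G_3)=k\log(2\pi eP)+\tfrac12\log\det(\Theta_1\Theta_2\Theta_3).$$
The determinants cancel in the difference, and we obtain
$$h(A_1)+I(A_2;A_3)+I(\mathbf X;A_2,A_3)=\sum_{r=1}^3h(A_r)-h(G_2,G_3)\le\tfrac k2\log(2\pi eP).\tag{12}$$

We bound the three terms on the left from below. First, Proposition 2(b) with $V=G_1$ and $W=\beta\mathbf X$ gives
$$h(A_1)\ge\Phi(A_1)+\tfrac k2\log(2\pi e).$$

Second, by data processing and since conditioning reduces entropy,
$$I(A_2;A_3)\ge I(A_2;\mathbf S_m-A_3)\ge h(\mathbf S_m-A_3)-h(\mathbf S_m-A_2-A_3).$$
Here $-A_3=A_1+A_2-\mathbf X$ and $-A_2-A_3=A_1-\mathbf X$. Letting $m\to\infty$ and using Proposition 2(a), we get
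$$I(A_2;A_3)\ge\Phi(A_1+A_2)-\Phi(A_1).$$

Third, $A_2+A_3=(1-\beta)\mathbf X-G_1$, so
$$I(\mathbf X;A_2,A_3)\ge k\,d\big((1-\beta)X|Z\big).$$

Insert the three bounds into (12). The claim follows because $A_1+A_2=\Theta\mathbf X-G_3$ has the law of $\Theta\mathbf X+G$. ∎

Let $g_0$ be the difference between $g$ and a nearest element of $\mathcal O$. Then $|g_0|\le\frac12$ in the real case and $|g_0|\le1/\sqrt2$ in the complex case. In both cases $P\ge P_0$ gives $|g_0|\le1-\beta$. So $g_0X+Z$ is a degraded version of $(1-\beta)X+Z$. By (9) and Proposition 2(a), (b),
$$R\le\Phi(g_0X+Z)\le d(g_0X|Z)\le d\big((1-\beta)X|Z\big).\tag{13}$$
It remains to choose $\Theta$ so that the first term in Proposition 3 is also about $kR$.

### C. Real channels

If $|g_0|\le P^{-1/2}$, then $\mu\le1+Pg_0^2\le2\le\sqrt P$, and (11) already gives $R\le\frac14\log P$.

Otherwise let $t\in(0,1)$ be the fractional part of $g$. Then
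$$Pt(1-t)=P|g_0|(1-|g_0|)>\tfrac12\sqrt P\ge1,$$
so $t>\beta$. Apply Proposition 3 with $k=1$ and $\Theta=t$. Since $G$ has variance greater than one, Proposition 2(b), (a) and (9) give
$$\Phi(tX+G)\ge\Phi(tX+Z)=\Phi(gX+Z)\ge R.$$
Together with (13), this yields $2R\le\frac12\log P$.

### D. Complex channels

A nonreal gain is not a Hermitian $1\times1$ matrix, so we place it off the diagonal of a larger one.

The lattice $\{(q,qg-p):p,q\in\mathbb Z[\mathrm i]\}\subset\mathbb C^2$ has covolume $1$. The product of closed discs of radii $20/\pi$ and $1/5$ has volume $16$. By Minkowski's theorem there is $(q,p)\ne(0,0)$ with
$$|q|\le20/\pi<\tfrac25\sqrt P,\qquad|\theta|\le\tfrac15,\qquad\theta=qg-p.$$
The bound on $\theta$ forces $q\ne0$.

Write $\theta=|\theta|u$ with $|u|=1$. Let $\mathbf E$ be the $k\times k$ matrix with $u$ on the first superdiagonal and zeros elsewhere, and set
$$\Theta=\tfrac12\mathbf I+|\theta|(\mathbf E+\mathbf E^*).$$
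Its eigenvalues lie in $[\frac1{10},\frac9{10}]\subset(\beta,1)$. Since $\mathbf E$ is a contraction,
$$\Theta(\mathbf I-\Theta)=\tfrac14\mathbf I-|\theta|^2(\mathbf E+\mathbf E^*)^2\succeq\tfrac{17}{100}\mathbf I-\tfrac1{25}\big(\mathbf E^2+(\mathbf E^*)^2\big)\succeq\mathbf L\mathbf L^*,$$
where $\mathbf L=\frac25\mathbf I-\frac1{10}(\mathbf E^*)^2$ is lower triangular. We may therefore take $G=\sqrt P\,\mathbf L\mathbf Z+G'$, with $G'$ an independent Gaussian form.

For $l<k$, component $l$ of $\Theta\mathbf X+G$ contains the summand $\theta X_{l+1}+\frac25\sqrt P\,Z_l$. This summand is independent of the earlier components and the rest of component $l$, taken together. The same holds for the summand $\frac25\sqrt P\,Z_k$ of component $k$, on which $\Phi$ is nonnegative. By Proposition 2(d), (b) and (10),
$$\Phi(\Theta\mathbf X+G)\ge(k-1)\,\Phi\big(\theta X+\tfrac25\sqrt P\,Z\big)\ge(k-1)\,\Phi(\theta X+qZ)\ge(k-1)R.$$
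Proposition 3 and (13) now give $(2k-1)R\le\frac k2\log P$. Letting $k\to\infty$ yields $R\le\frac14\log P$.

With (11), this proves Theorem 2 in both cases. ∎

## IX. Proof of the converse in Theorem 1

We first show that most receivers absorb $aX_j$ for most $j$, whatever the actual value of $h_{ij}$.

**Lemma 3.** *Let $(\mathbf H_K)$ be well mixed, $a\in\mathcal A$, and $\varepsilon>0$. For all sufficiently large $K$, all $n$, and all independent admissible $X_1,\dots,X_K$, fewer than $\varepsilon K^2$ pairs $(i,j)$ satisfy*
$$d(aX_j\,|\,N_i+Z)>\varepsilon.\tag{14}$$

*Proof:* Fix $s$ with $s\varepsilon>\frac12\log(1+s|a|^2P)$, and take $K$ large in terms of $\delta=\eta^s\varepsilon/4$. Call $j$ *bad for $i$* if (14) holds. Suppose that there are at least $\varepsilon K^2$ bad pairs. Then the set $\mathcal I_0$ of receivers with at least $\varepsilon K/2$ bad indices has at least $\varepsilon K/2$ elements.

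For $l=1,\dots,s$, pick any $i_l\in\mathcal I_{l-1}$. At least $\varepsilon K/4$ indices other than $j_1,\dots,j_{l-1}$ are bad for $i_l$. By Definition 1, one of them, $j_l$, is such that
$$\mathcal I_l=\{i\in\mathcal I_{l-1}:\ i\ne j_l,\ h_{ij_l}=a\}$$
has at least $\eta|\mathcal I_{l-1}|$ elements. All sets involved have at least $\delta K$ elements, so the construction continues for $s$ steps.

The interference $N_{i_l}$ contains $aX_{j_1}+\dots+aX_{j_{l-1}}$ as a summand. By (2),
$$\varepsilon<d(aX_{j_l}\,|\,aX_{j_1}+\dots+aX_{j_{l-1}}+Z).$$
The right sides sum to $d(aX_{j_1}+\dots+aX_{j_s}|Z)\le\frac12\log(1+s|a|^2P)$. This contradicts the choice of $s$. ∎

Suppose now that the converse fails. All rates are bounded, since $R_i\le\frac12\log(1+|g_i|^2P)$. So there are $\varepsilon>0$ and infinitely many $K$ for which some point of $\mathcal R(\mathbf H_K,P)$ has $R_i\ge C(g_i,P)+\varepsilon$ for at least $\varepsilon K$ users.

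Choose $\rho>0$ with $3\log(1+\rho\sqrt P)\le\varepsilon/2$, and cover the range of the direct gains by finitely many balls of radius $\rho$. Along a subsequence, there are $g\in\mathbb F$ and $c>0$ such that a set $\mathcal U$ of at least $cK$ of these users has $|g_i-g|\le\rho$.

For each such $K$, Fano's inequality gives a block-length and independent admissible inputs with $(\log K)/D\le1/K$ and
$$R_i\le d(g_iX_i\,|\,N_i+Z)+1/K\quad\text{for all }i.\tag{15}$$
Let $X=X_J$, where $J$ is uniform on $\mathcal U$ and independent of the inputs. Then $X$ is admissible. Write $\operatorname{avg}$ for an average over $\mathcal U$. Revealing $J$ gives
$$d(aX|N_i+Z)\le\frac{\log K}D+\operatorname{avg}_j\,d(aX_j|N_i+Z).$$
Each term of the last average is at most $\frac12\log(1+|a|^2P)$. Lemma 3, applied with arbitrarily small parameters, therefore yields
$$\operatorname{avg}_i\,d(aX|N_i+Z)\to0\qquad(K\to\infty)\tag{16}$$
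for all $a\in\mathcal A$.

Lemma 1 with $V=0$ gives $d(-aX|N_i+Z)\le r\,d(aX|N_i+Z)+\varepsilon_r$. So (16) holds for all $a\in\mathcal B=\mathcal A\cup(-\mathcal A)$. Form $S_m$ from this $X$ and $\mathcal B$. By (3), for every fixed $m$,
$$\operatorname{avg}_i\,d(S_m|N_i+Z)\to0.\tag{17}$$

For $i\in\mathcal U$, inequality (4) and Lemma 2 give
$$d(g_iX_i|N_i+Z)\le d(gX_i|S_m+Z)+2\log(1+\rho\sqrt P)+d(S_m|N_i+Z).$$
By concavity of entropy, $\operatorname{avg}_i\,d(gX_i|S_m+Z)\le d(gX|S_m+Z)$. Combining these bounds with (6), (15), and (17), we obtain
$$C(g,P)+\frac\varepsilon2\le\liminf_{K}\ I(X;\,gX+S_m+Z)$$
for every $m$. This contradicts Theorem 2 and completes the proof of Theorem 1. ∎

## X. Some restriction on the power is necessary

The constant $P_0$ cannot be replaced by a number below $e$. To see this, let all direct gains equal $\frac12$. Then $\mu(\frac12,e)=1+e/4>\sqrt e$, so Proposition 1 gives every user the rate $\frac14\log e$ at power $e$. For $P<e$, use this code during a fraction $P/e$ of the time and stay silent otherwise. The resulting rate is
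$$\frac P{4e}\log e>\frac14\log P\ge C(\tfrac12,P).$$
The best threshold thus lies in $[e,4]$ for real channels and in $[e,256]$ for complex channels. We have not determined it.

Finally, Theorem 1 lets $K$ grow at fixed power, and our proof gives no rate of convergence. It does not determine the DoF of a fixed rational channel, such as the three-user examples of [3], where the power grows at fixed $K$.
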